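# Tight Pass Bounds for Deterministic Densest Subgraph in Dynamic Multigraph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sampling finds a nearly densest subgraph of an $n$-vertex graph in one streaming pass with $\tilde O(n)$ memory. Mitrović, Pan, Qaempanah and Raeisi showed that one *deterministic* pass gives an $O(\log n)$-approximation when edges are only inserted. We determine how many passes deterministic algorithms need when edges can also be deleted. The input is a multigraph given by a stream of polynomial length.

For every fixed $\gamma\in(0,1)$ and every $\alpha\in[1+n^{-\gamma/20},n]$, a deterministic $\alpha$-approximation with $n^{2-\gamma}$ bits of memory needs $\Omega(\log n/\log\alpha)$ passes. For $\alpha\ge3$ this bound also holds for directed graphs and matches degree peeling, so nearly quadratic memory saves only a constant factor in passes. For $\alpha=1+\varepsilon$ we give a matching $O(\log n/\varepsilon)$-pass algorithm for undirected graphs with $n\cdot\mathrm{poly}(\log n/\varepsilon)$ bits.

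The lower bound follows from a lifting theorem that turns instances hard for $p$ rounds of color refinement into streams hard for $p$ deterministic passes. In the same model, the theorem gives $\tilde\Omega(n^{1/12})$-pass semi-streaming lower bounds for exact densest subgraph and for constant-factor approximate maximum flow. All our lower bounds use polynomially large edge multiplicities and do not cover streams promised to define simple graphs.

## 1 Introduction

The densest subgraph (DS) problem asks for a vertex set $S$ maximizing $|E(S)|/|S|$. Its directed version asks for two sets maximizing $|E(S,S')|/\sqrt{|S||S'|}$. Both are basic tools in graph mining. The graphs involved are often too large to store, and they change as interactions are recorded, repeated and expired.

Two methods dominate the streaming literature. *Peeling* repeatedly discards vertices of low degree. It is deterministic and tolerates deletions, but it spends $O(\log n)$ passes on a constant approximation [BKV12]. *Sampling* gives a $(1+\varepsilon)$-approximation in one pass, for undirected graphs with deletions [MTVV15, EHW16] and for directed graphs without them [MP26], but it is randomized.

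The work [MPQR25] showed that peeling can be compressed. By keeping a level and a counter per vertex, it obtains an $O(\log n)$-approximation in one deterministic pass over an insertion-only stream. Nothing known ruled out a similar compression with deletions. Mitrović and Pan [MP26] give a layered graph on which degree-based peeling needs $\Omega(\log n)$ iterations, but that argument concerns only peeling. The general lower bound of [BKV12] is at most linear in $n$. This leaves the question: *When edges can be deleted, can any deterministic algorithm use asymptotically fewer passes than peeling?*

### 1.1 Our contributions

For multigraph streams the answer is no. Table 1 lists the bounds.

| Graph | Approximation | Passes | Deterministic | Deletions | Reference |
|---|---|---|---|---|---|
| Undirected | $1+\varepsilon$ | $1$ | No | Yes | [MTVV15, EHW16] |
| Directed | $1+\varepsilon$ | $1$ | No | No | [MP26] |
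| Both | $O(\log n)$ | $1$ | Yes | No | [MPQR25] |
| Both | $\alpha\ge3$ | $O(\log n/\log\alpha)$ | Yes | Yes | [BKV12, MPQR25] |
| Both | $\alpha\ge2$ | $\Omega(\log n/\log\alpha)$ | Yes | Yes | This work |
| Undirected | $1+\varepsilon$ | $\Theta(\log n/\varepsilon)$ | Yes | Yes | This work |
| Directed | $1+\varepsilon$ | $\Omega(\log n/\sqrt\varepsilon)$ | Yes | Yes | This work |

*Table 1. The algorithms use $n\cdot\mathrm{poly}(\log n/\varepsilon)$ bits. The lower bounds hold for multigraph streams, $n^{2-\gamma}$ bits, $\alpha\le n$ and $n^{-\gamma/20}\le\varepsilon\le1$.*

**Result 1** (Theorem 5.3 rephrased). *Fix $\gamma\in(0,1)$ and let $1+n^{-\gamma/20}\le\alpha\le n$. A deterministic algorithm with $n^{2-\gamma}$ bits needs $\Omega(\log n/\log\alpha)$ passes to $\alpha$-approximate undirected DS in dynamic multigraph streams, even if it only estimates the density. The same holds for directed DS when $\alpha\ge2$.*

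Thus the $O(\log n)$ ratio that [MPQR25] attains in one pass costs $\Theta(\log n/\log\log n)$ passes once deletions are allowed. Uniform edge sampling extends to multigraphs through $\ell_1$-samplers, so Result 1 also separates deterministic from randomized algorithms.

**Result 2** (Theorem 6.3 rephrased). *A deterministic algorithm finds a $(1+\varepsilon)$-approximate undirected DS in a dynamic multigraph stream with $O(\log n/\varepsilon)$ passes and $n\cdot\mathrm{poly}(\log n/\varepsilon)$ bits.*

Together with peeling, these results fix the deterministic pass complexity of undirected DS at $\Theta(\log n/\log\alpha)$. This holds throughout the range of Result 1, for every memory bound between that of Result 2 and $n^{2-\gamma}$.

**Result 3** (Theorem 4.4 rephrased). *Suppose two weighted graphs are $p$-equivalent, meaning that they share $p$ rounds of color refinement and have equal weights between the final color classes. Then every deterministic $p$-pass algorithm with at most $10^{-8}\eta^4n^2/(p^4\ln^3n)$ bits confuses two dynamic streams whose multigraphs are, after scaling, within $\eta n$ in Frobenius norm of $n$-vertex blow-ups of the two graphs.*

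Result 3 is not specific to DS. It implies that deterministic semi-streaming algorithms for dynamic multigraph streams need $\tilde\Omega(n^{1/12})$ passes for exact DS and for any constant approximation of undirected maximum flow (Corollaries 5.4 and 5.5).

## 2 Preliminaries

**Notation.** The vertex set is $[n]$, where $n$ is sufficiently large. Let $\mathcal E$ be the set of all $N=\binom n2$ vertex pairs. We identify a multigraph with its symmetric matrix of multiplicities. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

**Densest subgraph.** For a matrix $X$, with maxima over nonempty sets, define
$$\rho(X)=\max_S\frac{\mathbf 1_S^\top X\mathbf 1_S}{2|S|},\qquad \rho_{\rm dir}(X)=\max_{S,S'}\frac{\mathbf 1_S^\top X\mathbf 1_{S'}}{\sqrt{|S||S'|}}\le\|X\|.$$
Adding $Y$ to $X$ changes $\rho$ by at most $\|Y\|_F/2$ and $\rho_{\rm dir}$ by at most $\|Y\|_F$. For directed lower bounds, we replace each edge by two opposite arcs.

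An *$\alpha$-estimate* of $\rho$ is a number in $[\rho/\alpha,\rho]$. An algorithm that outputs an $\alpha$-approximate DS yields an $\alpha$-estimate with one more pass and $O(\log n)$ more bits. It therefore suffices to prove lower bounds for estimation.

**Dynamic multigraph streams.** As in [AGM12], each update inserts or deletes one copy of an edge, and no multiplicity ever becomes negative. Streams have length $\mathrm{poly}(n)$. Our lower bounds require correctness only up to length $n^{20}$.

A deterministic $p$-pass algorithm with $s\ge1$ bits has at most $2^s$ states, and its output is a function of its last state. Its transitions may depend on the pass number and the position in the stream. We extend them arbitrarily to update sequences that violate nonnegativity. *Semi-streaming* means $s=\tilde O(n)$.

**Probability.** We use two standard estimates.

**Lemma 2.1.** *If $\mu$ is the mean of a nonempty set $A\subseteq\{\pm1\}^N$, then $\|\mu\|^2\le2\ln(2^N/|A|)$.*

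*Proof.* By Jensen's inequality,
$$\exp(\|\mu\|^2)\le\mathbb E_{x\in A}\exp\langle\mu,x\rangle\le\frac{2^N}{|A|}\prod_i\cosh\mu_i\le\frac{2^N}{|A|}\exp(\|\mu\|^2/2).\qquad∎$$

**Lemma 2.2.** *Let $\omega_1,\dots,\omega_n$ be independent. For $u<v$, let $z_{uv}\in[-1,1]$ be a function of $(\omega_u,\omega_v)$ with $\mathbb E[z_{uv}\mid\omega_u]=\mathbb E[z_{uv}\mid\omega_v]=0$. For every fixed $q\in\mathbb R^{\mathcal E}$,*
$$\Pr\big[|\langle q,z\rangle|>11\|q\|\ln n\big]\le n^{-4}.$$

*Proof.* For $r\ge2$, martingale differences $Y_i$ satisfy $\|\sum_iY_i\|_{L^r}^2\le(r-1)\sum_i\|Y_i\|_{L^r}^2$ [Rio09]. The variables $Y_v=\sum_{u<v}q_{uv}z_{uv}$ are martingale differences. The summands of each $Y_v$ are also martingale differences if $\omega_v$ is revealed first. Two applications give $\|\langle q,z\rangle\|_{L^r}\le r\|q\|$. Apply Markov's inequality with $r=4\ln n$. ∎

## 3 The base construction

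Fix $T=n^{16}$, $M=n^{11}$ and $\lambda=n^{-4}$. A *block* is a vector in $\{\pm1\}^{\mathcal E}$, streamed as one update per pair in a fixed order. A *batch* is a sequence of $T$ blocks.

Suppose an algorithm has read a batch of random blocks. Its states confine the $t$-th block to a large set $A_t$, and we may substitute any member of $A_t$ without being noticed. We want to choose the substitutes so that their sum is close to $Mz$ for a prescribed vector $z$.

This cannot be done on every pair, since the algorithm may track some multiplicities exactly. We therefore *freeze* a small set of pairs and make the sum nearly zero there. We control the error on each individual pair, which later keeps all multiplicities nonnegative.

For nonempty sets $A_1,\dots,A_T$ of blocks, define
$$\mu_t=\mathbb E_{x\in A_t}x,\qquad H=\frac1T\sum_t\mathbb E_{x\in A_t}xx^\top,\qquad Q=\frac1T\sum_t\mu_t\mu_t^\top .$$
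The average covariance matrix is $\Gamma=H-Q\succeq0$. Call the family *balanced* if $\|\sum_t\mu_t\|\le n^{10}$ and $\|H-I\|\le\lambda$. Its *deficiency* is $d=\operatorname{tr}Q$.

**Lemma 3.1.** *For a balanced family, the matrix $K=I-Q/(1+2\lambda)$ satisfies $\frac\lambda3I\preceq K\preceq I$, $\operatorname{tr}(I-K)\le d$ and $\|\Gamma-K\|\le3\lambda$.*

*Proof.* We have $0\preceq Q\preceq H\preceq(1+\lambda)I$, which gives the first two claims. The third follows from $\Gamma-K=(H-I)-2\lambda Q/(1+2\lambda)$. ∎

For $B\subseteq\mathcal E$ with complement $F$, let $K/B=K_{FF}-K_{FB}K_{BB}^{-1}K_{BF}$ be the Schur complement. It satisfies $0\preceq K/B\preceq I$.

> **Algorithm 1: Choosing the frozen pairs**
>
> **Input:** a balanced family, a set $B_0\subseteq\mathcal E$, and $\theta\in(0,1)$
> 1. Set $B\gets B_0$.
> 2. While some $e\notin B$ has $(K/B)_{ee}<1-\theta$, add the first such $e$ to $B$.
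> 3. Return $B$ and $R=I-K/B$.

### 3.1 Comparison to prior work

Turnstile algorithms are often analyzed by reducing them to linear sketches [Gan08, LNW14, AHLW16], which requires very long streams. The reductions for shorter streams in [HLY19, JLY26] use sums of many random blocks, as we do. We construct no sketch: a covariance matrix suffices.

The closest lower bound is that of Kacham and Woodruff [KW23]. They show that low-rank recovery from $n^{2-\gamma}$ noisy linear measurements per round needs $\Omega(\log n/\log\log n)$ rounds. We share their use of the fact that a random low-rank matrix is nearly orthogonal to a fixed subspace of small dimension. Their instances are signed and are hard for randomized algorithms. Ours must be nonnegative, and DS on them is easy for randomized algorithms.

Tight pass bounds in dynamic streams are known for minimum spanning tree [AKZ24] and approximate matching [ABKNS25]. Those bounds cover randomized algorithms, but both problems take $O(1)$ passes with $n^{1+\Omega(1)}$ memory. A polynomial pass lower bound is known for *exact* weighted minimum $s$–$t$ cut, also for randomized algorithms [ACK19].

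### 3.2 Analysis of Algorithm 1

**Lemma 3.2.** *We have $|B\setminus B_0|\le10d\ln n/\theta$, and every row of $R$ has norm at most $\sqrt\theta$.*

*Proof.* Initially $\det K_{BB}\le1$. Adding $e$ multiplies this determinant by $(K/B)_{ee}<1-\theta$. So at the end $\ln\det K_{BB}\le-\theta|B\setminus B_0|$.

Each eigenvalue $\nu$ of $K_{BB}$ lies in $[\lambda/3,1]$. Concavity of the logarithm gives
$$\ln\nu\ge-2(1-\nu)\ln(3/\lambda)\ge-10(1-\nu)\ln n.$$
Summing and using $\operatorname{tr}(I-K_{BB})\le d$ yields $\ln\det K_{BB}\ge-10d\ln n$. This proves the first claim. For the second, $0\preceq R\preceq I$ gives $(R^2)_{ee}\le R_{ee}\le\theta$. ∎

**Lemma 3.3** (Steering a batch). *Let $F=\mathcal E\setminus B$. For every $z\in[-1,1]^F$ there are blocks $y_t\in A_t$ such that $\frac1M\sum_ty_t$ is within $6/n$, in every coordinate, of the vector equal to $z-Rz$ on $F$ and to $0$ on $B$.*

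*Proof.* Define $g$ by $g_F=z$ and $g_B=-K_{BB}^{-1}K_{BF}z$. Then $Kg$ is the target vector. Also $g^\top Kg=z^\top(K/B)z\le N$, so $\|g\|\le\sqrt{3N/\lambda}\le\frac43n^3$.

Choose the blocks independently, with
$$\Pr[y_t=y]=\frac{1+(M/T)\langle g,y-\mu_t\rangle}{|A_t|}\qquad(y\in A_t).$$
These numbers sum to one. They are nonnegative because $(M/T)\cdot2\sqrt N\|g\|\le1$.

The sum $\sum_ty_t$ has mean $\sum_t\mu_t+M\Gamma g$, and its expected squared distance from this mean is at most $TN$. Hence some choice satisfies
$$\Big\|\frac1M\sum_ty_t-Kg\Big\|\le\frac{\sqrt{TN}+n^{10}}M+3\lambda\|g\|\le\frac6n.\qquad∎$$

## 4 Lifting color refinement to streaming passes

Let $\Omega$ be a finite set of *types* with a positive probability distribution $\pi$. Two symmetric functions $W,W':\Omega^2\to[0,1]$ are **$p$-equivalent** if there are colorings $c_0,\dots,c_p$ of $\Omega$, with $c_0$ constant and each refining the previous one, that satisfy the following.

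* **(E1)** For $X\in\{W,W'\}$, $i<p$ and every class $C$ of $c_i$, the degree $\sum_{b\in C}\pi_bX(a,b)$ depends on $a$ only through $c_{i+1}(a)$.
* **(E2)** For all classes $C,C'$ of $c_p$, the functions $W$ and $W'$ have the same $\pi$-weighted average on $C\times C'$.

For $\omega\in\Omega^n$, the *blow-up* $W[\omega]$ is the $n\times n$ matrix with entries $W(\omega_u,\omega_v)$. We write $n_a$ for the number of vertices of type $a$, and $c_i(\omega)$ for the list of all vertex colors under $c_i$.

Fix a $p$-equivalent pair, $\eta\in(0,1]$, and a deterministic $p$-pass algorithm $\mathcal A$ whose memory satisfies
$$s\le10^{-8}\,\frac{\eta^4n^2}{p^4\ln^3n}.\tag{1}$$
This implies $\eta\ge100p/\sqrt n$. We allow $\mathcal A$ free advice: once it has read the last update of pass $i$, its transitions may depend on $c_i(\omega)$.

### 4.1 Our approach

**Revealing the graph in stages.** For $i\le p$, obtain $W_i$ by averaging $W$ over each product of two classes of $c_i$. By (E2), averaging $W'$ gives the same function. Set $W_{p+1}=W$ and
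$$Z_j=W_j-W_{j-1}\quad(2\le j\le p+1),\qquad Z'_{p+1}=W'-W_p.$$
Batch $j$ will add approximately $MZ_j[\omega]$ to the graph. The stream has three parts:

1. A *prefix* inserts $pT$ copies of every pair.
2. Batches $p+1,p,\dots,2$ follow, in this order.
3. A *suffix* deletes $pT-\lceil M(W_1[\omega]_e+\eta/4)\rceil$ copies of each pair $e$.

**Staying ahead of the algorithm.** The batches appear in reverse order, as in pointer chasing [NW93]. We commit to batch $j$ only after pass $j-1$. During that pass, $\mathcal A$ reads batch $j$ before it reaches any committed batch. The constraints it places on batch $j$ therefore depend on $\omega$ only through $c_{j-2}(\omega)$. Given these colors, $Z_j[\omega]$ satisfies the hypothesis of Lemma 2.2, so the error $Rz$ in Lemma 3.3 is small.

> **Algorithm 2: The adversary**
>
> 1. Set $\theta=(\eta/(100p\ln n))^2$ and $B_1=\emptyset$. Draw $\omega\sim\pi^n$. Independently, draw a uniform *provisional* block $x^{j,t}$ for each position $t$ of each batch $j$.
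> 2. For $j=2,\dots,p+1$:
>    * (a) Run pass $j-1$ of $\mathcal A$ from its current state. Use the final blocks $y^{i,t}$ for batches $i<j$ and the provisional blocks for batches $i\ge j$. Record the states before and after each block.
>    * (b) Let $A^{j,t}$ be the set of blocks that, placed at position $t$ of batch $j$, take the recorded entry state to the recorded exit state in each of passes $1,\dots,j-1$.
>    * (c) Run Algorithm 1 on $(A^{j,t})_t$, $B_{j-1}$ and $\theta$, obtaining $B_j$ and $R_j$.
>    * (d) Let $z_j$ be the restriction of $Z_j[\omega]$ to $\mathcal E\setminus B_j$. Let $(y^{j,t})_t$ be the lexicographically first choice given by Lemma 3.3 for $z_j$.
> 3. Let $\sigma$ be the stream with all final blocks. Obtain $\sigma'$ by repeating the last execution of step (d) with the restriction $z'_{p+1}$ of $Z'_{p+1}[\omega]$.

Each $A^{j,t}$ contains $x^{j,t}$ and so is nonempty. If the family in step (c) is not balanced, the adversary sets $B_j=B_{j-1}$ and $R_j=0$, and takes the first member of each $A^{j,t}$.

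### 4.2 Analysis of Algorithm 2

**Lemma 4.1.** *The algorithm $\mathcal A$ ends in the same state on $\sigma$ and $\sigma'$.*

*Proof.* We show by induction along the execution that both runs visit the recorded states. In pass $i$, the prefix, the suffix and the batches $j\le i$ are those used in the recorded pass. A block of a batch $j>i$ belongs to $A^{j,t}$, so it makes the recorded transition in pass $i$. ∎

**Lemma 4.2.** *With probability at least $0.9-o(1)$, all $p$ families are balanced and their deficiencies sum to at most $20p^2s$.*

*Proof.* Fix $j$, the types $\omega$, and the provisional blocks outside batch $j$. Replace $(x^{j,t})_t$ by any member of $\prod_tA^{j,t}$. The states recorded in passes $1,\dots,j-1$ do not change. This follows by induction along the execution, because the adversary's earlier choices depend on batch $j$ only through recorded states. So the possible products $\prod_tA^{j,t}$ partition the set of batches. Given the cell of this partition, $x^{j,t}$ is uniform on $A^{j,t}$.

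Thus $\sum_t\mu_t$ and $H$ are conditional expectations of $\sum_tx^{j,t}$ and $\frac1T\sum_tx^{j,t}(x^{j,t})^\top$. Jensen's inequality gives
$$\mathbb E\Big\|\sum_t\mu_t\Big\|^2\le TN\le n^{18},\qquad\mathbb E\|H-I\|_F^2\le N^2/T\le n^{-12}.$$
The family is therefore unbalanced with probability at most $2n^{-2}$. There are $p\le\sqrt n$ families.

Now also fix all provisional blocks of batch $j$ except the $t$-th. The possible sets $A^{j,t}$ partition the cube. There are at most $2^{ps}$ of them, since the first $j-1$ passes are determined by the states in which $\mathcal A$ leaves this block. The quantity $\mathbb E\ln(2^N/|A^{j,t}|)$ is the entropy of this partition, so it is at most $ps$.

By Lemma 2.1, each family has expected deficiency at most $2ps$. Markov's inequality completes the proof. ∎

**Lemma 4.3.** *With probability $1-o(1)$, every coordinate of every $R_jz_j$, and of $R_{p+1}z'_{p+1}$, has absolute value at most $0.11\eta/p$.*

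*Proof.* Fix all provisional blocks. By induction on $i$, the final batches up to $i$ and the first $i$ recorded passes depend on $\omega$ only through $c_i(\omega)$. Indeed, the suffix uses only $c_1(\omega)$, and $Z_i[\omega]$ uses only $c_i(\omega)$.

The sets $A^{j,t}$ are determined by passes $1,\dots,j-2$ and by the part of pass $j-1$ up to the end of batch $j$. That part consists of the prefix and provisional blocks, and the advice available there is $c_{j-2}(\omega)$. The set $B_{j-1}$ is determined by passes $1,\dots,j-2$. Hence $B_j$ and $R_j$ depend on $\omega$ only through $c_{j-2}(\omega)$.

Let $C$ be a class of $c_{j-2}$. We claim that for every type $a$ and $i\in\{j-1,j\}$,
$$\sum_{b\in C}\pi_bW_i(a,b)=\sum_{b\in C}\pi_bW(a,b).$$
For $i=p+1$ this is trivial. Otherwise $C$ is a union of classes of $c_i$, so the left side is the average of the right side over the $c_i$-class of $a$. By (E1), the right side is constant on that class. This proves the claim, and hence $\sum_{b\in C}\pi_bZ_j(a,b)=0$. The same argument with $W'$ handles $Z'_{p+1}$.

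Conditioned on $c_{j-2}(\omega)$, the types are independent, $R_j$ is fixed, and the entries of $Z_j[\omega]$ satisfy the hypothesis of Lemma 2.2. By Lemma 3.2, each coordinate of $R_jz_j$ exceeds $11\sqrt\theta\ln n=0.11\eta/p$ in absolute value with probability at most $n^{-4}$. Take a union bound over at most $(p+1)N$ coordinates. ∎

**Theorem 4.4** (Lifting). *Let $W,W'$ be $p$-equivalent, let $\eta\in(0,1]$, and let $\mathcal A$ be a deterministic $p$-pass algorithm satisfying (1). There are $\omega\in\Omega^n$ with $\sum_a|n_a-\pi_an|\le10\sqrt{|\Omega|n}$ and two dynamic streams of length at most $n^{19}$ on which $\mathcal A$ ends in the same state. Their multigraphs $G,G'$ satisfy*
$$\|G/M-W[\omega]\|_F\le\eta n,\qquad\|G'/M-W'[\omega]\|_F\le\eta n.$$
*This holds even if $\mathcal A$ receives $c_i(\omega)$ at the end of each pass $i$.*

*Proof.* We have $\mathbb E\sum_a|n_a-\pi_an|\le\sum_a\sqrt{\pi_an}\le\sqrt{|\Omega|n}$, so the condition on $\omega$ holds with probability at least $0.9$. Fix an outcome of Algorithm 2 in which this condition and the events of Lemmas 4.2 and 4.3 hold. By Lemma 4.1 the final states agree. We analyze $\sigma$; the argument for $\sigma'$ is identical.

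**Multiplicities.** Divide the contribution of batch $j$ to a pair $e$ by $M$. The result is $Z_j[\omega]_e$ if $e\notin B_j$ and $0$ otherwise, up to an error of $0.11\eta/p+6/n\le\eta/(5p)$.

Let $i(e)$ be the largest $i\le p+1$ with $e\notin B_i$. The frozen sets are nested, so the contributions telescope. Adding the prefix and suffix gives
$$\big|G_e/M-W_{i(e)}[\omega]_e-\eta/4\big|\le\eta/5+1/M\le\eta/4.\tag{2}$$

**Validity.** The batches delete at most $pT$ copies of a pair, and the prefix inserted that many. The suffix only deletes, and $G_e\ge0$ by (2). So no multiplicity is ever negative. The stream has length at most $3pTN\le n^{19}$.

**Approximation.** By Lemmas 3.2 and 4.2 and by (1),
$$|B_{p+1}|\le200p^2s\ln n/\theta\le\eta^2n^2/50.$$
Outside $B_{p+1}$ we have $W_{i(e)}=W$. Accounting separately for the frozen pairs and the diagonal, (2) yields
$$\|G/M-W[\omega]\|_F\le\eta n/2+\sqrt{2|B_{p+1}|+n}\le\eta n.\qquad∎$$

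*Remark.* Our applications have $|\Omega|\le4p$. Since $\eta\ge100p/\sqrt n$, the condition on $\omega$ then gives $|n_a-\pi_an|\le\eta n$ for every $a$.

## 5 Pass lower bounds

### 5.1 Our approach

We lift a variant of the layered graph that [MP26, Figure 1] uses against peeling. Let $\beta>1$, $L=p+2$ and $\Omega=[L]$. Take $\pi_a$ proportional to $\beta^{-a}$, and set $D=\pi_L/(1+\beta)$. Up to symmetry, the nonzero entries of $W$ are
$$W(a,a+1)=D/\pi_{a+1}\quad(a<L),\qquad W(L,L)=D/\pi_L.$$
The function $W'$ detaches the last layer and makes it a clique. It agrees with $W$ except that
$$W'(L-1,L)=0,\qquad W'(L-1,L-1)=D/\pi_{L-1},\qquad W'(L,L)=1.$$
All entries lie in $[0,1]$.

**Lemma 5.1.** *The functions $W$ and $W'$ are $p$-equivalent.*

*Proof.* In both, type $1$ has total degree $D$ and every other type has total degree $(1+\beta)D$. Let $c_i(a)=\min(a,i+1)$.

For $i<p$, the only class of $c_{i+1}$ with several members is $\{i+2,\dots,L\}$. Its members have equal total degree and no weight to types $1,\dots,i$. This gives (E1). The difference $W-W'$ vanishes outside $\{L-1,L\}^2$ and has all degrees zero, which gives (E2). ∎

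### 5.2 Analysis of the layered instance

**Lemma 5.2.** *Let $\varepsilon>0$ and $\bar\varepsilon=\min(\varepsilon,1)$. A deterministic $p$-pass algorithm computing a $(1+\varepsilon)$-estimate of the maximum density in dynamic multigraph streams needs*
$$s=\Omega\left(\frac{\bar\varepsilon^{\,4}n^2}{p^8\,\beta^{4p+8}\ln^3n}\right)$$
*bits. Here $\beta=1+4\varepsilon$ for undirected DS. For directed DS, $\beta>1$ solves $(1+\beta)/(2\sqrt\beta)=1+2\varepsilon$.*

*Proof.* Put $\xi=\bar\varepsilon/6$ and $\eta=\xi D$. Suppose that (1) holds, and take $\omega,G,G'$ from Theorem 4.4.

**Undirected case.** Charge each pair in $W[\omega]$ to its endpoint of smaller type, splitting ties. Each vertex receives at most $(D+\eta)n$, so $\rho(G)/M\le(D+2\eta)n$. The last layer gives
$$\rho(G')/M\ge(n_L-\eta n)/2\ge\big((1+\beta)D/2-\eta\big)n.$$

**Directed case.** The operator norm of $W[\omega]$ equals that of the $L\times L$ matrix with entries $\sqrt{n_an_b}\,W(a,b)$. The symmetric matrix with entries $\sqrt{\pi_a\pi_b}\,W(a,b)$ has row sums at most $2D\sqrt\beta$, which is at most $\pi_L$. Since $n_a\le(1+\eta/\pi_L)\pi_an$, we obtain $\|W[\omega]\|\le(2D\sqrt\beta+\eta)n$. Using the last layer for $G'$,
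$$\rho_{\rm dir}(G)/M\le(2D\sqrt\beta+2\eta)n,\qquad\rho_{\rm dir}(G')/M\ge((1+\beta)D-2\eta)n.$$

In both cases the two densities have ratio at least $(1+2\varepsilon-\xi)/(1+2\xi)$. This exceeds $1+\varepsilon$ because $\xi(3+2\varepsilon)<\varepsilon$. So no output is correct on both streams, and (1) must fail.

Finally, $D\ge1/(2L\beta^L)$ gives $\eta\ge\bar\varepsilon/(36p\beta^{p+2})$. Substituting into (1) proves the bound. ∎

**Theorem 5.3.** *Fix $\gamma\in(0,1)$ and let $\alpha=1+\varepsilon\in[1+n^{-\gamma/20},n]$. Consider a deterministic algorithm that computes an $\alpha$-estimate in dynamic multigraph streams with $O(n^{2-\gamma})$ bits.*

* *For undirected DS it needs more than $\gamma\ln n/(200\ln\alpha)$ passes.*
* *For directed DS it needs $\Omega(\log n/\log\alpha)$ passes if $\alpha\ge2$, and $\Omega(\log n/\sqrt\varepsilon)$ passes if $\alpha\le2$.*

*Proof.* Take $\beta$ from Lemma 5.2 and suppose that $1\le p\le\gamma\ln n/(50\ln\beta)$. Then $\beta^{4p+8}\le\beta^{12p}\le n^{0.24\gamma}$.

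In both cases $\beta\ge1+4\varepsilon$, so $\ln\beta\ge\bar\varepsilon$ and $p\le n^{\gamma/20}\ln n$. Lemma 5.2 now gives $s=\Omega(n^{2-0.84\gamma}/\ln^{11}n)$, a contradiction.

It remains to bound $\ln\beta$. In the undirected case $\beta\le\alpha^4$. In the directed case $\beta\le16\alpha^2$ and $\ln\beta=2\operatorname{arcosh}(1+2\varepsilon)\le4\sqrt\varepsilon$. ∎

**Corollary 5.4.** *A deterministic $p$-pass algorithm for exact undirected DS in dynamic multigraph streams needs $\Omega(n^2/(p^{12}\ln^3n))$ bits. For directed DS it needs $\Omega(n^2/(p^{16}\ln^3n))$ bits.*

*Proof.* Apply Lemma 5.2 with $\varepsilon=1/p$ and $\varepsilon=1/p^2$, respectively. In both cases $\beta^{4p+8}=O(1)$. ∎

**Corollary 5.5.** *For $\alpha\ge1$, a deterministic $p$-pass algorithm computing an $\alpha$-estimate of the undirected maximum flow between two terminals in dynamic multigraph streams needs $\Omega(n^2/(\alpha^4p^{12}\ln^3n))$ bits.*

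*Proof.* Let $L=p+1$ and give $\Omega=\{\pm1,\dots,\pm L\}$ the uniform distribution. Let $W$ be the adjacency matrix of the path $1,\dots,L,-L,\dots,-1$. Obtain $W'$ by replacing its middle edge with unit loops at $L$ and $-L$. Let $c_i$ give each type with $|a|\le i$ its own color and merge the others. As in Lemma 5.1, the pair is $p$-equivalent.

Add a source joined to every vertex of type $1$ and a sink joined to every vertex of type $-1$, with multiplicity $Mn$. These edges depend only on $c_1(\omega)$. An algorithm with advice can therefore append them at the end of every pass.

Put $\eta=1/(64\alpha L^2)$ and suppose that (1) holds. Take $\omega,G,G'$ from Theorem 4.4 and divide all capacities by $M$. Every layer has at least $n/(4L)$ vertices, so spreading flow evenly sends $n^2/(16L^2)$ units through $W[\omega]$. In $W'[\omega]$ the terminals are disconnected.

Passing to $G/M$ and $G'/M$ changes every cut by at most $\eta n^2$. The two flow values are thus at least $3\alpha\eta n^2$ and at most $\eta n^2$, and no $\alpha$-estimate is correct for both. Hence (1) fails. ∎

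## 6 A matching deterministic algorithm

For any $\delta>0$, peeling gives a $2(1+\delta)$-approximation in $O(1+\log_{1+\delta}n)$ iterations [BKV12; MPQR25, Algorithm 1]. In the directed case, guessing the parameters loses a further constant factor arbitrarily close to $1$. The analyses only count edges, so they apply to multigraphs. Each iteration needs only degrees, which counters compute in one pass with deletions. This matches Theorem 5.3 for $\alpha\ge3$. We now treat smaller $\alpha$ for undirected graphs.

### 6.1 Our approach

Let the multigraph have $m\ge1$ edges, with parallel copies treated separately. Vectors have a coordinate $x_{ev}$ for every edge $e$ and endpoint $v$. The *load* of $v$ is $\ell_v(x)=\sum_{e\ni v}x_{ev}$. For a density guess $D$, define
$$\mathcal O=\{b\ge0:b_{eu}+b_{ev}=1\text{ for all }e=uv\},\qquad\mathcal C=\{a\ge0:\ell_v(a)\le D\text{ for all }v\}.$$
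Every fractional orientation $b\in\mathcal O$ satisfies $\rho(G)\le\max_v\ell_v(b)$. The projection of $x$ onto $\mathcal C$ has coordinates $(x_{ev}-\tau_v^*(x))_+$, where $\tau^*_v(x)$ is the least $t\ge0$ with $\sum_{e\ni v}(x_{ev}-t)_+\le D$. A *level set* of $\tau\in\mathbb R_{\ge0}^n$ is a nonempty set $\{v:\tau_v>t\}$ with $t\ge0$.

Separating the edge and vertex constraints follows [BGM14], which takes $O(\log n/\varepsilon^2)$ iterations. Nguyen and Ene [NE24] already achieve $O(\log m/\varepsilon)$ iterations, each containing an inner minimization loop. A tight pass bound needs a constant number of passes per iteration.

We use Douglas–Rachford steps, as [JBS13] does for submodular minimization, with restarts in the style of [AHLL23]. As in [AJJST22], edge values are recomputed from data stored at the vertices.

> **Algorithm 3: Searching for a set of density above $(1-\varepsilon)D$**
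>
> **Input:** $\varepsilon\in(0,1/4]$ and $D\ge1/4$
> 1. Let $k$ be the least power of two with $k\ge50/\varepsilon$. Set every coordinate of $b$ to $1/2$.
> 2. Repeat for $r=\lceil\log_2(4m/\varepsilon)\rceil$ epochs:
>    * Set $x^0\gets b$. For $j=0,\dots,k-1$:
>      * Let $\tau_v^j$ be $\tau_v^*(x^j)$ rounded down to $1+\log_2k$ significant bits.
>      * Set $a^j_{ev}\gets(x^j_{ev}-\tau_v^j)_+$.
>      * Let $b^j$ be the projection of $2a^j-x^j$ onto $\mathcal O$.
>      * Set $x^{j+1}\gets x^j+b^j-a^j$.
>      * If a level set of $\tau^0+\dots+\tau^j$ has density above $(1-\varepsilon)D$, return it.
>    * Set $b\gets\frac1k\sum_jb^j$.

### 6.2 Analysis of Algorithm 3

**Lemma 6.1.** *Let $b\in\mathcal O$ and $g=\operatorname{dist}(b,\mathcal C)$. Suppose all level sets of $\tau\ge0$ have density at most $(1-\varepsilon)D$. Then some $x\in\mathcal O$ satisfies $\|x-b\|\le6g/\varepsilon$ and $\sum_v\tau_v(\ell_v(x)-D)\le0$.*

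*Proof.* If $g=0$, take $x=b$. Otherwise let $a$ be the projection of $b$ onto $\mathcal C$, so that $0\le a\le b$. For $e=uv$, put $\delta_e=1-a_{eu}-a_{ev}$ and $\tau_e=\min(\tau_u,\tau_v)$. Then $\delta\ge0$ and $\|\delta\|\le\sqrt2g$.

Integrating the hypothesis over level sets gives, for every continuous nondecreasing $f$ with $f(0)=0$,
$$\sum_ef(\tau_e)\le(1-\varepsilon)D\sum_vf(\tau_v).\tag{3}$$
For a parameter $\kappa>0$, define
$$\phi(t)=\min(1,\kappa t),\qquad h(t)=\int_0^t\phi,\qquad\Phi^2=D\sum_v\phi(\tau_v)^2.$$
The function $h$ is convex, $h\ge\phi^2/(2\kappa)$, and $0\le t-h(t)\le\phi(t)/\kappa$.

Construct $x$ as follows. Each endpoint $v$ of $e$ keeps $(1-\phi(\tau_v))a_{ev}$, and the rest of $e$ goes to an endpoint of smaller $\tau$. The other endpoint $v$ loses $(b_{ev}-a_{ev})+\phi(\tau_v)a_{ev}$ relative to $b$. Since $a\le1$ and $\ell_v(a)\le D$, we get $\|x-b\|\le\sqrt2(g+\Phi)$.

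By convexity of $h$,
$$\begin{aligned}\sum_v\tau_v\ell_v(x)&=\sum_e\delta_e\tau_e+\sum_{e,v}a_{ev}\big(\tau_v+\phi(\tau_v)(\tau_e-\tau_v)\big)\\&\le\sum_e\delta_e\tau_e+D\sum_v(\tau_v-h(\tau_v))+\sum_e(1-\delta_e)h(\tau_e).\end{aligned}$$
Apply (3) to $h$, then Cauchy–Schwarz together with (3) for $\phi^2$:
$$\sum_v\tau_v(\ell_v(x)-D)\le-\varepsilon D\sum_vh(\tau_v)+\frac1\kappa\sum_e\delta_e\phi(\tau_e)\le\frac\Phi\kappa\Big(\sqrt2g-\frac{\varepsilon\Phi}2\Big).$$
If some $\kappa$ gives $\Phi=3g/\varepsilon$, both conclusions follow.

Otherwise, by continuity, $\Phi<3g/\varepsilon$ for every $\kappa$, so the distance bound always holds. Take $\kappa$ so large that $\phi(\tau_v)=1$ whenever $\tau_v>0$. Then $\sum_v\tau_v\ell_v(x)=\sum_e\tau_e\le D\sum_v\tau_v$ by (3). ∎

**Lemma 6.2.** *An epoch that returns no set reduces $g=\operatorname{dist}(b,\mathcal C)$ by a factor of at least two.*

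*Proof.* We have $x^j_{ev}-a^j_{ev}\le\tau^j_v$, with equality when $a^j_{ev}>0$. Because thresholds are rounded down, $\tau_v^j>0$ implies $\ell_v(a^j)\ge D$. Thus every $x\in\mathcal O$ satisfies
$$\langle x^j-a^j,x-a^j\rangle\le\sum_v\tau_v^j(\ell_v(x)-D).$$
The projection defining $b^j$ gives $\langle2a^j-x^j-b^j,x-b^j\rangle\le0$. The two left sides add up to $\langle x^{j+1}-x^j,x^{j+1}-x\rangle$. Hence
$$\|x^{j+1}-x\|^2\le\|x^j-x\|^2+2\sum_v\tau_v^j(\ell_v(x)-D).$$

For $1\le t\le k$, sum this over $j<t$, with $x$ given by Lemma 6.1 for $\tau^0+\dots+\tau^{t-1}$. We obtain $\|x^t-x\|\le\|b-x\|$. Therefore $\|x^t-b\|\le12g/\varepsilon$ and $\operatorname{dist}(x^t,\mathcal C)\le13g/\varepsilon$.

Let $a^*$ be the exact projection of $x^j$ onto $\mathcal C$. On a coordinate where $a^j$ vanishes, so does $a^*$. On any other coordinate,
$$0\le a^j_{ev}-a^*_{ev}\le\tau_v^j/k\le(x^j_{ev}-a^*_{ev})/k.$$
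So $\operatorname{dist}(a^j,\mathcal C)\le13g/(k\varepsilon)$.

The new orientation equals $\frac1k\sum_ja^j+(x^k-x^0)/k$. By convexity of $\mathcal C$, its distance from $\mathcal C$ is at most $25g/(k\varepsilon)\le g/2$. ∎

**Theorem 6.3.** *For every $\varepsilon\in(0,1]$, a deterministic algorithm finds a $(1+\varepsilon)$-approximate undirected DS in a dynamic multigraph stream of polynomial length. It uses $O(\log n/\varepsilon)$ passes and $n\cdot\mathrm{poly}(\log n/\varepsilon)$ bits.*

*Proof.* It suffices to obtain ratio $1+O(\varepsilon)$ for $\varepsilon\le1/4$. We may assume $\varepsilon\ge1/n$, since otherwise we can store all multiplicities.

**Description.** Count the edges in one pass. Run Algorithm 3 in parallel for every $D\in[1/4,m]$ with at most $1+\log_2k$ significant bits. Output the densest returned set.

**Approximation.** Initially $\operatorname{dist}(b,\mathcal C)\le\sqrt m$. If a run returns nothing, Lemma 6.2 shows that its final orientation has all loads at most $D+m2^{-r}\le(1+\varepsilon)D$.

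So every guess with $(1+\varepsilon)D<\rho(G)$ returns a set. Such a guess exists because $\rho(G)\ge1/2$, and the largest one is at least $\rho(G)/(1+\varepsilon)^2$. The output has density at least $(1-\varepsilon)\rho(G)/(1+\varepsilon)^2$.

**Precision.** Since $x^{j+1}_{ev}=\min(x^j_{ev},\tau_v^j)+b^j_{ev}$, all iterates and thresholds lie in $[0,k+1]$. Suppose $D$ and all current values are multiples of $2^{-q}$. Then a positive exact threshold is at least $2^{-q}/m$, so its rounding needs only $O(\log(mk))$ further fractional bits. Projection onto $\mathcal O$ adds one bit, and averaging adds $\log_2k$ bits.

There are $kr=O(\log n/\varepsilon)$ steps. All numbers therefore have $\mathrm{poly}(\log n/\varepsilon)$ bits, and each rounded threshold has $\mathrm{poly}(\log n/\varepsilon)$ possible values.

**Passes and memory.** Store all past thresholds at each vertex. The thresholds of $u$ and $v$ determine every iterate on the pair $uv$, whether or not that pair is an edge of the final graph. A counter can therefore sum any function of these values over the edges in one pass, subtracting on deletions.

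A positive candidate $t$ satisfies $t\le\tau_v^*(x^j)$ exactly when $\sum_{e\ni v}(x^j_{ev}-t)_+\ge D$. One pass evaluates these sums for all vertices and candidates, which gives $\tau^j$. A second pass evaluates all level sets, by sorting the vertices and counting each vertex's edges to its predecessors.

The total is $1+2kr$ passes. Each of the $O(k\log n)$ guesses uses $n\cdot\mathrm{poly}(\log n/\varepsilon)$ bits. ∎

## 7 Conclusion and future work

In dynamic multigraph streams, deterministic $\alpha$-approximation of undirected DS takes $\Theta(\log n/\log\alpha)$ passes over the ranges of accuracy and memory in Results 1 and 2. For $\alpha\ge3$ the same holds for directed DS, and peeling attains the bound.

Three questions remain. First, do the lower bounds hold when the graph is promised to be simple? Our adversary obtains each large multiplicity by adding many slightly biased blocks, and it cannot force the sums into $\{0,1\}$. Second, what is the correct dependence on $\varepsilon$ for directed DS? Third, how many deterministic semi-streaming passes does exact DS need? We have not optimized the exponent $1/12$.
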